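# On the number of predictor steps needed by Steffensen's method under the Kantorovich conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The predictor–corrector method of Ezquerro, Hernández, Romero and Velasco makes $N$ modified Newton steps and then continues with Steffensen's method. We determine how large $N$ must be under the Kantorovich conditions with parameter $h$, when the bound for $\|[F'(x_0)]^{-1}\|$ is fixed and the domain contains a specified ball. In Banach spaces with $h<1/2$, a number of order $\log\frac1{1-2h}$ is enough as $h\to1/2$, whereas the known estimate has order $(1-2h)^{-1/2}$. Examples in dimension three show that the logarithmic order is optimal, and that for $h=1/2$ no $N$ works for all operators. In Hilbert spaces, $N$ can be chosen independently of $h\le1/2$.

*MSC:* 47H99, 65J15

*Keywords:* Steffensen's method; modified Newton's method; predictor–corrector method; semilocal convergence; Kantorovich conditions

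## 1. Introduction

Let $X$ be a Banach space, $\Omega\subseteq X$ an open convex set and $F:\Omega\to X$ a continuously differentiable operator. We wish to solve $F(x)=0$ from a point $x_0\in\Omega$ at which $\Gamma_0=[F'(x_0)]^{-1}$ exists. The Kantorovich conditions ask for positive constants $\alpha,\beta,k$ such that

- (C1) $\|F(x_0)\|\le\alpha$,
- (C2) $\|\Gamma_0\|\le\beta$,
- (C3) $\|F'(x)-F'(y)\|\le k\|x-y\|$ for $x,y\in\Omega$,
- (C4) $h=k\alpha\beta^2\le\frac12$.

If $\Omega$ is large enough, they guarantee the convergence of Newton's method.

Steffensen's method replaces $F'(x)$ by the divided difference $[x,x+F(x);F]$ where, as in [1],

$$[x,y;F]=\int_0^1F'(x+\tau(y-x))\,d\tau .$$

It keeps the order two, but it can fail under (C1)–(C4). To recover the starting points of Newton's method, Ezquerro, Hernández, Romero and Velasco [1] proposed the method

$$
\begin{cases}
x_{j+1}=x_j-\Gamma_0F(x_j), & 0\le j<N,\\
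z_0=x_N,\quad y_n=z_n+F(z_n),\quad z_{n+1}=z_n-[z_n,y_n;F]^{-1}F(z_n), & n\ge0 .
\end{cases}\tag{1}
$$

Their main result [1, Theorem 5] gives an a priori value of $N$. Put $\delta=\sqrt{1-2h}$. For fixed $\beta$ and $\delta\to0$, that value is

$$
1+\left\lfloor\frac{\ln\frac{2\beta(1+\delta)}{(1-\delta)(2\beta+1+\delta)}}{\ln(1-\delta)}\right\rfloor\sim\frac1{\sqrt{1-2h}}\,\ln\Big(1+\frac1{2\beta}\Big).\tag{2}
$$

The theorem is stated for $h\le1/2$, but the formula is undefined at $h=1/2$. Since the predictor is slow, it matters how many of these steps are really needed.

Later work has improved the accessibility of Steffensen's method by changing the iteration. Derivative-free predictors are used in [2, 3], and a decomposition of the operator in [4]. Candela [5] rescales the equation by means of $F'(x_0)$, which changes the node $y_n$, and obtains a variant that converges under Newton's conditions. For method (1) itself, we know of no estimate of smaller order than (2) and of no lower bound.

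The analysis in [1] waits until a convergence theorem for Steffensen's method applies at $x_N$. We instead compare the Steffensen sequence with the Newton sequence that starts at the same point. To describe the outcome, let

$$p(t)=\frac k2t^2-\frac t\beta+\alpha,\qquad t^*=\frac{1-\delta}{k\beta},\qquad t^{**}=\frac{1+\delta}{k\beta},\qquad t_0=0,\quad t_{j+1}=t_j+\beta p(t_j),$$

and

$$\varepsilon_N=k(t^*-t_N),\qquad L_N=\log_2\frac{1-k\beta t_N}{\delta}\qquad(L_N=\infty\text{ if }\delta=0).$$

Suppose that (C1)–(C4) hold and that $\Omega$ contains the closed ball of centre $x_0$ and radius $1/(k\beta)$. We prove the following.

- In every Banach space, method (1) converges if $\varepsilon_N(8+L_N)\le1/2$. For $h<1/2$, this holds whenever $N\ge\frac2\beta\big(16+\log_2\frac1{1-2h}\big)-2$.
- If $\varepsilon_N(8+L_N)\ge160$, the method breaks down for some operator in dimension at most three. The criterion is therefore optimal up to an absolute factor, for all values of the parameters.
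- In Hilbert spaces the method converges if $\varepsilon_N$ is below an absolute constant, even for $h=1/2$.

Section 2 compares the two sequences. Sections 3, 4 and 5 prove the three statements in turn. In Section 6 we show that the Hammerstein system studied in [1] needs no predictor step.

We write $B(x,\varrho)$ and $\overline{B(x,\varrho)}$ for the open and closed balls of centre $x$ and radius $\varrho$.

## 2. Steffensen's sequence compared with Newton's sequence

### 2.1. Semilocal convergence of Newton's method and of the predictor

We use the following classical result [6], in the form quoted in [1, Theorem 1].

**Theorem 1 (Newton–Kantorovich).** *Suppose that (C1)–(C4) hold and $\overline{B(x_0,t^*)}\subseteq\Omega$. Then $F$ has a zero $x^*\in\overline{B(x_0,t^*)}$. It is the only zero in $B(x_0,t^{**})\cap\Omega$ if $h<1/2$, and the only one in $\overline{B(x_0,t^*)}$ if $h=1/2$.*

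Theorems and corollaries are stated in the original variables. In the lemmas and in all proofs we replace $F$ by $\xi\mapsto k\beta^2F(x_0+\xi/(k\beta))$. Then

$$x_0=0,\qquad\|F(0)\|\le h,\qquad\|\Gamma_0\|\le1,\qquad\|F'(x)-F'(y)\|\le\|x-y\|,$$

and $x^*$ is the only zero in $\overline{B(0,1)}\cap\Omega$. The predictor keeps its form, and the corrector becomes

$$z^+=z-A(z)^{-1}F(z),\qquad A(z)=[z,z+\lambda F(z);F],\qquad\lambda=1/\beta .$$

Put $\varphi(u)=(u^2-\delta^2)/2$ and $U_j=1-k\beta t_j$. Then $U_0=1$, $U_{j+1}=U_j-\varphi(U_j)$ and $\varepsilon_N=\lambda(U_N-\delta)$. Moreover,

$$0<U_j-\delta\le\frac2{j+2},\qquad U_j\ge\frac1{j+1}.\tag{3}$$

Indeed, $e_j=U_j-\delta$ satisfies $e_{j+1}=e_j(1-\delta-e_j/2)$, so that $e_j>0$ and $1/e_{j+1}\ge1/e_j+1/2$. The last bound follows by induction from $U_{j+1}\ge U_j-U_j^2/2$.

We call a pair $(v,u)$ *admissible* if

$$\delta<u\le1,\qquad\|v\|\le1-u,\qquad\|F(v)\|\le\varphi(u).$$

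These pairs describe the invariant sets used by Ferreira and Svaiter [7] to prove Theorem 1, and the next lemma is standard.

**Lemma 1.** *Let $\overline{B(0,1-\delta)}\subseteq\Omega$, let $(v,u)$ be admissible and put $d=\varphi(u)/u$. Then $\|v-x^*\|\le u-\delta$, and the pairs*

$$\big(v-\Gamma_0F(v),\,u-\varphi(u)\big)\quad\text{and}\quad\big(v-\tau[F'(v)]^{-1}F(v),\,u-\tau d\big),\quad0\le\tau\le1,$$

*are admissible. In particular, every $(x_j,U_j)$ is admissible, and every $u\in(\delta,1]$ occurs in an admissible pair.*

**Proof.** By the Banach lemma, $\|[F'(v)]^{-1}\|\le1/u$. The two steps therefore have lengths at most $\varphi(u)$ and $\tau d$, both smaller than $u-\delta$. By Taylor's formula, the new residuals are at most

$$(1-u)\varphi(u)+\tfrac12\varphi(u)^2=\varphi(u-\varphi(u))\quad\text{and}\quad(1-\tau)\varphi(u)+\tfrac12\tau^2d^2=\varphi(u-\tau d).$$

Repeating the step with $\tau=1$ makes the second component decrease to $\delta$. The first component then converges to a zero in $\overline{B(0,1-\delta)}$, which is $x^*$, and it moves by at most $u-\delta$. The last assertions follow by starting from $(0,1)$. ∎

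The pairs $(v_n,u_n)$ obtained from $(v_0,u_0)$ by the steps with $\tau=1$ are its *Newton pairs*. With $d_n=\varphi(u_n)/u_n=u_n-u_{n+1}$, we have

$$
\frac{u_n-\delta}2\le d_n\le\min\Big\{u_n-\delta,\frac{u_n}2\Big\},\qquad\varphi(u_{n+1})=\frac{d_n^2}2,\qquad q_n:=\frac{d_n}{u_{n+1}}=\frac{u_n^2-\delta^2}{u_n^2+\delta^2}.\tag{4}
$$

### 2.2. Quadratic convergence of Steffensen's method

Let $\|z\|\le1-u$, $\|F(z)\|\le r$ and $\lambda r<u$, so that $z+\lambda F(z)\in B(0,1)$. Provided that the points involved lie in $\Omega$, the Lipschitz condition, the Banach lemma and Taylor's formula give

$$
\|A(z)-F'(z)\|\le\frac{\lambda r}2,\qquad\|A(z)^{-1}\|\le\frac1{u-\lambda r/2},\qquad\|F(z^+)\|\le\frac12\|z^+-z\|^2+\frac{\lambda r}2\|z^+-z\|.\tag{5}
$$

The following majorant argument is of the same kind as [1, Theorem 2].

**Lemma 2.** *Let $u,r>0$, $\|z_0\|\le1-u$ and $\|F(z_0)\|\le r$, where $r\le u^2/3$ and $\lambda r\le u/5$. Suppose that $\Omega$ contains $\overline{B(0,1-\delta)}$ and $B(0,1)\cap\overline{B(z_0,\frac{9r}{4u}+\lambda r)}$. Then the Steffensen sequence from $z_0$ is well defined and*

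$$\|z_n-x^*\|\le\tfrac34\,u\,(4/5)^{2^n-1},\qquad n\ge0 .$$

**Proof.** Put $\rho_0=u$, $r_0=r$ and

$$D_n=\frac{10r_n}{9\rho_n},\qquad\rho_{n+1}=\rho_n-D_n,\qquad r_{n+1}=\frac{D_n^2}2+\frac{\lambda r_nD_n}2 .$$

Let $a_n=r_n/\rho_n^2$, $b_n=\lambda r_n/(2\rho_n)$ and $\tau_n=(4/5)^{2^n-1}$. Suppose that $a_n\le\tau_n/3$ and $b_n\le\tau_n/10$, as is the case for $n=0$. Then

$$\rho_{n+1}\ge\tfrac{17}{27}\rho_n,\qquad\frac{r_{n+1}}{r_n}=\tfrac{50}{81}a_n+\tfrac{10}9b_n\le\tfrac{77}{243}\tau_n .$$

Hence $a_{n+1}/a_n\le\frac45\tau_n$ and $b_{n+1}/b_n=D_{n+1}/D_n\le\frac{77}{153}\tau_n$. As $\tau_{n+1}=\frac45\tau_n^2$, the bounds on $a_n$ and $b_n$ hold for all $n$, and

$$\sum_{j\ge n}D_j\le\frac{9r_n}{4\rho_n}\le\frac34u\tau_n .$$

By (5) and induction, $\|z_n\|\le1-\rho_n$, $\|F(z_n)\|\le r_n$ and $\|z_{n+1}-z_n\|\le D_n$, and all iterates and nodes lie in the stated intersection of balls. The limit lies there too and is a zero of $F$, so it is $x^*$. ∎

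### 2.3. Distance between the two sequences

In this subsection we suppose that $\Omega$ contains $B(0,1)$ and $\overline{B(0,1-\delta)}$.

**Lemma 3.** *Let $(v,u)$ be admissible, let $(v^+,u^+)$ be the next Newton pair and put $d=u-u^+$. Suppose that $\|z-v\|\le g$, $\|F(z)\|\le r$ and $g+\lambda r<u$, and put $W=g+\lambda r/2$. Then $z^+$ is defined and*

$$\|z^+-v^+\|\le g^+:=\frac{W(d+W/2)}{u-W}.$$

*If $g^+<u^+$, then also $\|F(z^+)\|\le r^+:=\frac12(d+W+g^+)^2$.*

**Proof.** By (5), $\|A(z)^{-1}\|\le1/(u-W)$. Since $F(v)=F'(v)(v-v^+)$,

$$
\begin{aligned}
A(z)(z^+-v^+)={}&\big(F(v)-F(z)-F'(z)(v-z)\big)+\big(F'(z)-F'(v)\big)(v-v^+)\\
&+\big(A(z)-F'(z)\big)(z-v^+).
\end{aligned}
$$

The right-hand side has norm at most $\frac12g^2+gd+\frac12\lambda r(g+d)\le W(d+W/2)$. The bound for $F(z^+)$ follows from (5) and $\|z^+-z\|\le g+d+g^+$. ∎

It follows that the relative distance between the sequences grows only through a second-order term and a summable perturbation. A relative distance $S$ thus stays small for about $1/(2S)$ steps.

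**Lemma 4.** *Let $(v_n,u_n)$ be the Newton pairs of an admissible pair, and let $m\ge0$ be such that $q_n\ge\frac12$ for $0\le n<m$. For the Steffensen sequence from $z_0\in\Omega$, write*

$$\Theta_n=\frac{\|z_n-v_n\|+\frac\lambda2\|F(z_n)\|}{u_n}.$$

*If $S:=\Theta_0+\frac98\lambda(u_1-\delta)\le\frac1{2m+12}$, then $z_1,\dots,z_m$ are defined and*

$$\Theta_n\le\frac S{1-2nS}\le\frac1{12}\quad(0\le n\le m),\qquad\|F(z_n)\|\le\frac94\varphi(u_n)\quad(1\le n\le m).$$

**Proof.** Let $S_n=\Theta_0+\frac98\lambda(d_1+\dots+d_n)\le S$. We prove by induction that $\Theta_n\le S_n/(1-2nS_n)$.

Suppose that this holds for some $n<m$, and apply Lemma 3 with $W=\Theta_nu_n$. Since $d_n\le u_{n+1}$ and $u_n\le2u_{n+1}$,

$$\frac{g^+}{u_{n+1}}\le\frac{\Theta_n(1+\Theta_n)}{1-\Theta_n}\le\frac{\Theta_n}{1-2\Theta_n}\le\frac{S_n}{1-2(n+1)S_n}\le\frac1{12}.$$

Therefore $W+g^+\le u_{n+1}/4\le d_n/2$, and $\|F(z_{n+1})\|\le\frac98d_n^2=\frac94\varphi(u_{n+1})$. Finally,

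$$\Theta_{n+1}\le\frac{S_n}{1-2(n+1)S_n}+\frac98\lambda d_{n+1}\le\frac{S_{n+1}}{1-2(n+1)S_{n+1}}.\qquad∎$$

## 3. Semilocal convergence of the predictor–corrector method in Banach spaces

Newton's method needs about $L_N$ steps from $x_N$ to reach its quadratic phase. We follow it through these steps with Lemma 4 and then apply Lemma 2.

**Theorem 2.** *Suppose that (C1)–(C4) hold with $h<1/2$, that*

$$\varepsilon_N(8+L_N)\le\tfrac12,\tag{6}$$

*and that $B(x_0,\varrho)\subseteq\Omega$, where $\varrho=\min\{1/(k\beta),\ t^*+2(t^*-t_N)+p(t_N)\}$. Then method (1) is well defined and converges to $x^*$ with R-order at least two. More precisely, with $n_0=\lfloor L_N\rfloor+3$,*

$$\|z_{n_0+j}-x^*\|\le(t^{**}-t^*)\,(4/5)^{2^j-1},\qquad j\ge0 .$$

**Proof.** Write $U=U_N$, $e=U-\delta$ and $L=L_N$. By (6), $\varepsilon_N=\lambda e\le1/16$. Let $(v_n,u_n)$ be the Newton pairs of $(x_N,U)$. The normalized radius is $\varrho=\min\{1,\,1-\delta+2e+\lambda\varphi(U)\}$.

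Suppose first that $U\le\sqrt3\,\delta$. Then $\varphi(U)\le U^2/3$ and $\lambda\varphi(U)/U=\lambda d_0\le\varepsilon_N$. Also,

$$\|z_0\|+\tfrac94d_0+\lambda\varphi(U)<1-\delta+2e+\lambda\varphi(U).$$

So Lemma 2 applies at $z_0$ with $u=U$ and $r=\varphi(U)$.

Suppose now that $U>\sqrt3\,\delta$. Then $\varrho=1$ and $U\le3e$. Let $m\ge1$ be the first index with $u_m\le\sqrt3\,\delta$, that is, with $q_m\le1/2$. By (4), $\delta/2<u_{m-1}-\delta\le2^{1-m}U$, so $m<L+2$. As $z_0=v_0$ and $d_0\ge e/2$, the number $S$ of Lemma 4 satisfies

$$S\le\tfrac12\lambda d_0+\tfrac98\lambda(e-d_0)\le\varepsilon_N\le\frac1{2L+16}\le\frac1{2m+12}.$$

Hence $\Theta_m\le1/12$.

We apply Lemma 3 once more. Now $d_m\le u_{m+1}/2$ and $W\le u_m/12\le u_{m+1}/8$, so

$$\|z_{m+1}-v_{m+1}\|\le\tfrac1{11}\cdot\tfrac9{16}u_{m+1}\le\tfrac1{16}u_{m+1},\qquad\|F(z_{m+1})\|\le\tfrac12\big(\tfrac{11}{16}u_{m+1}\big)^2 .$$

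Thus Lemma 2 applies at $z_{m+1}$ with $u=\frac{15}{16}u_{m+1}$ and $r=u^2/3$, because $\lambda r/u\le\lambda U/3\le\varepsilon_N$.

In both cases Lemma 2 is applied at an index at most $n_0$, with $\frac34u<2\delta$. Since $2\delta$ is the normalized value of $t^{**}-t^*$, the error bound follows. ∎

Some enlargement of the ball $B(x_0,t^*)$ used in [1, Theorem 5] is unavoidable. For $F=p$, $x_0=0$ and $\beta\le\delta$, the node $y_0=t_N+p(t_N)$ exceeds $t^*$ for every $N$.

**Corollary 1.** *Suppose that (C1)–(C4) hold with $h<1/2$ and that $B(x_0,\varrho)\subseteq\Omega$, with $\varrho$ as in Theorem 2. The conclusions of that theorem hold whenever*

$$N\ge\frac2\beta\Big(16+\log_2\frac1{1-2h}\Big)-2 .$$

**Proof.** By (3), $\varepsilon_N\le2/(\beta(N+2))$. Also $L_N\le\frac12\log_2\frac1{1-2h}$, so (6) holds. ∎

For $\beta=1$ and $1-2h=10^{-12}$, formula (2) asks for about $4\cdot10^5$ predictor steps, and Corollary 1 for $110$. The constants in (6) are not optimized, and away from $h=1/2$ the value (2) can be the smaller one. Section 6 shows how to use Lemmas 2 and 3 directly in such cases.

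## 4. Optimality of the number of predictor steps

We now show that (6) is necessary, up to the value of the constant, for convergence on the whole class defined by (C1)–(C4). We say that method (1) *breaks down* if it reaches a point $z_n$ with $F(z_n)\ne0$ at which $[z_n,y_n;F]$ is singular.

**Theorem 3.** *Let $\alpha,\beta,k>0$ satisfy $h\le1/2$, and let $N\ge0$. In each of the following cases there are an operator $F:X\to X$ and a point $x_0$ which satisfy (C1)–(C4) and for which method (1) breaks down:*

1. *$\varepsilon_N\ge4$ and $X=\mathbb R$;*
2. *$\varepsilon_N(8+L_N)\ge160$ and $X=(\mathbb R^3,\|\cdot\|_1)$.*

*If $h=1/2$, the second case includes every $N$.*

**Proof.** We construct normalized problems, translated so that the starting point is $1$ or $(1,0,0)$. Write $\varepsilon=\varepsilon_N$, $L=L_N$ and $U=U_N$. Let $u_n,d_n,q_n$ be the sequences in (4) with $u_0=U$, and put $\varphi_n=\varphi(u_n)>0$.

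*Case 1.* Since $\lambda d_0\ge\varepsilon/2\ge2$, the number $y=U-\lambda\varphi_0=U(1-\lambda d_0)$ satisfies $y\le-U$. Define

$$F(s)=-\varphi(s)\quad(s\ge0),\qquad F(s)=-\varphi(Us/y)\quad(s<0).$$

Then $F'$ is 1-Lipschitz, $F(1)=-h$ and $F'(1)=-1$. The predictor gives $z_0=U$, the first node is $y$, and $F(y)=F(U)\ne0$. So the first divided difference vanishes.

*Case 2.* If $\varepsilon\ge4$, we add to the previous example two coordinates on which $F$ is the identity. We may therefore suppose that $\varepsilon<4$, so that $\varepsilon(L-5)\ge108$. We take

$$F(s,w,\xi)=\big(\xi,\ \varphi(s),\ sw+\psi(w)\big),\qquad F'(s,w,\xi)=\begin{pmatrix}0&0&1\\ s&0&0\\ w&s+\psi'(w)&0\end{pmatrix},$$

where $\psi(0)=\psi'(0)=0$ and $\psi'$ is 1-Lipschitz. The operator norm is the largest absolute column sum, so $F'$ is 1-Lipschitz. At $(1,0,0)$, the derivative is a permutation matrix and $\|F\|=h$. The predictor gives $z_0=(U,0,0)$.

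At $z=(u_n,w,0)$ we have

$$A(z)=\begin{pmatrix}0&0&1\\ u_n&0&0\\ w+\lambda\varphi_n/2&u_n+\bar\psi&0\end{pmatrix},\qquad\bar\psi=\frac{\psi(w+\lambda\varphi_n)-\psi(w)}{\lambda\varphi_n}.$$

This matrix is singular if $\bar\psi=-u_n$. If $\bar\psi=0$, then

$$z^+=\Big(u_{n+1},\ \frac{d_n}{u_n}w+\lambda\varphi_{n+1}-\frac{\psi(w)}{u_n},\ 0\Big).\tag{7}$$

We first prescribe the second coordinates of the iterates and then choose $\psi$ to produce them.

*The prescribed sequence.* Let $\kappa_n=0$ for $n\le3$ and $\kappa_n=1/90$ for $n\ge4$. Define

$$w_0=0,\qquad w_{n+1}=\frac{d_n}{u_n}w_n+\lambda\varphi_{n+1}+\kappa_n\frac{w_n^2}{u_n},\qquad\theta_n=\frac{w_n}{u_n}.$$

Since $d_n\varphi_n/u_n=2\varphi_{n+1}$, induction gives

$$w_n\ge(2^n-1)\lambda\varphi_n,\quad\text{with equality for }n\le4.\tag{8}$$

We claim that $\theta_n\ge4$ for some $n\ge4$. Suppose not, and put $P_n=q_0\cdots q_{n-1}$. For $n\ge4$, the inequality $u_n\ge2d_n$ gives $\theta_{n+1}\ge q_n\theta_n(1+\theta_n/45)$. Hence

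$$\frac{P_{n+1}}{\theta_{n+1}}\le\frac{P_n}{\theta_n}-\frac{P_n}{45+\theta_n}\le\frac{P_n}{\theta_n}-\frac{P_n}{49}.$$

From (8) and $d_{n+1}=q_nd_n/2$ we obtain $\theta_4=15\lambda d_4=\frac{15}{16}\lambda d_0P_4\ge\frac{15}{32}\varepsilon P_4$. Consequently,

$$\sum_{n\ge4}P_n\le\frac{49\cdot32}{15\,\varepsilon}<\frac{105}\varepsilon .$$

If $\delta=0$, then $P_n=1$ for all $n$, a contradiction. If $\delta>0$, then $u_j\ge2^{-j}U$ gives $1-q_j\le2\cdot4^{j-L}$, and so $P_n\ge1-\frac23\,4^{n-L}$. Summing over $4\le n\le\lfloor L\rfloor$, we get

$$\sum_{n\ge4}P_n\ge\lfloor L\rfloor-3-\tfrac89>L-5\ge\frac{108}\varepsilon,$$

again a contradiction. This proves the claim.

Let $m\ge4$ be the first index with $\theta_m\ge4$. By (8) and $\varphi_{n+1}\le\varphi_n/4$,

$$\frac{w_{n+1}}{w_n}\le\frac12+\frac1{4(2^n-1)}+\kappa_n\theta_n\le\begin{cases}3/4,&1\le n\le3,\\ 9/16,&4\le n<m.\end{cases}\tag{9}$$

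So the intervals $I_n=[\frac34w_n,\frac43w_n]$, for $4\le n<m$, and $I_m=[0,\frac43w_m]$ have disjoint interiors.

*The function $\psi$.* On each $I_n$ we define a 1-Lipschitz function $\psi'$ that vanishes at the endpoints and has integral zero. Elsewhere $\psi'=0$. Note that a 1-Lipschitz tent function on an interval of length $l$ can have any area up to $l^2/4$.

- For $4\le n<m$, let $\psi'$ be a negative tent on $[\frac34w_n,w_n]$, zero on $[w_n,\frac{13}{12}w_n]$, and a positive tent on $[\frac{13}{12}w_n,\frac43w_n]$. Both tents have area $w_n^2/90\le w_n^2/64$. Then $\psi=-w_n^2/90$ on the middle interval.
- On $I_m$, let $\psi'=-u_m$ on $[w_m,\frac{13}{12}w_m]$, and let it go linearly to zero at $\frac34w_m$ and at $\frac43w_m$. The slopes have modulus $4u_m/w_m\le1$. This part has integral $-u_mw_m/3$. We cancel it by a positive tent on $[0,\frac34w_m]$, which is possible because $u_mw_m/3\le w_m^2/12<9w_m^2/64$.

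For $n\le3$, the function $\psi$ vanishes at $w_n$ and at $w_n+\lambda\varphi_n$. Indeed, by (9) and $\lambda\varphi_0\ge w_1$, each of these points is either $0$ or at least $\frac43w_4$. For $4\le n\le m$, inequality (8) shows that $w_n+\lambda\varphi_n\in[w_n,\frac{13}{12}w_n]$.

Thus (7) gives $z_n=(u_n,w_n,0)$ for all $n\le m$. At $z_m$ we have $\bar\psi=-u_m$ and $F(z_m)\neq0$, so the method breaks down. ∎

Let $N_B(h,\beta)$ be the least $N_0$ with the following property: for every $N\ge N_0$, method (1) is well defined and converges for all problems with $\Omega=X$ that satisfy (C1)–(C4) with these $h$ and $\beta$, in all Banach spaces.

**Corollary 2.** *For every $\beta>0$, we have $N_B(\frac12,\beta)=\infty$ and*

$$\frac1{320}\le\liminf_{h\uparrow1/2}\frac{\beta\,N_B(h,\beta)}{\log_2\frac1{1-2h}}\le\limsup_{h\uparrow1/2}\frac{\beta\,N_B(h,\beta)}{\log_2\frac1{1-2h}}\le2 .$$

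**Proof.** The first assertion is part of Theorem 3, and the upper bound follows from Corollary 1. For the lower bound, let $\ell=\log_2\frac1{1-2h}\to\infty$ and $N=\lfloor\gamma\ell/\beta\rfloor$, where $0<\gamma<1/320$. As $\delta=2^{-\ell/2}$, (3) gives

$$\varepsilon_N\ge\frac{1-o(1)}{\gamma\ell},\qquad L_N\ge\frac\ell2-\log_2(N+1).$$

Hence $\varepsilon_NL_N>160$ for large $\ell$, and Theorem 3 applies. ∎

In particular, the case $h=1/2$ of [1, Theorem 5] cannot be repaired in general Banach spaces by any formula for $N$ in terms of $\alpha,\beta,k$.

## 5. Semilocal convergence of the predictor–corrector method in Hilbert spaces

In the example above, the ratio $\theta_n$ grows slowly until the method fails. We show that in a Hilbert space the square of the corresponding ratio can grow only by summable amounts. Conical regions are a classical tool for Newton's method at singular zeros; see Griewank [8]. Here we assume neither a second derivative nor any condition on the kernel of $F'(x^*)$.

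### 5.1. An almost invariant cone

Let $X$ be a Hilbert space, regarded as a real space, and let $\overline{B(0,1)}\subseteq\Omega$. In this subsection we use only $\|F(0)\|\le1/2$. Thus $\delta=0$ and $\varphi(u)=u^2/2$ in the definition of admissible pairs.

Put $\sigma=1-\|x^*\|$. Suppose that $\sigma<1$ and let $\nu=x^*/\|x^*\|$. Every point can be written as $(1-s)\nu-w$ with $w\perp\nu$, and we call $(s,w)$ its coordinates.

Let $(v,u)$ be admissible with $u\ge\sigma$. Since $\|v\|\le1-u$ and $\|v-x^*\|\le u$, the coordinates $(s',w')$ of $v$ satisfy

$$u\le s'\le u+\sigma,\qquad\|w'\|^2\le2\sigma u,\qquad\text{and so}\qquad\|v-(1-u)\nu\|\le3\sqrt{\sigma u}.\tag{10}$$

All constants implied by $O(\cdot)$ in this section are absolute.

**Lemma 5.** *There are absolute constants $\omega_0,C>0$ with the following property. Let $z$ have coordinates $(s,w)$ with $s>0$, and suppose that*

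$$\theta:=\frac{\|w\|}s\le\frac14,\qquad\|F(z)\|\le2s^2,\qquad\omega:=s+\lambda s+\frac\sigma s\le\omega_0 .$$

*Then $z^+$ is defined, and its coordinates $(s_+,w_+)$ and ratio $\theta_+=\|w_+\|/s_+$ satisfy*

$$0.4\,s\le s_+\le0.6\,s,\qquad\theta_+^2\le\theta^2+C\omega^{1/8},\qquad\|F(z^+)\|\le2s_+^2 .$$

**Proof.** Put $G=\Gamma_0F$, $T(x)=x-G(x)$, $a=T(0)$ and $M=G'(z)$. Then $\|G(x)\|\le\|F(x)\|$, $\|a\|\le\frac12$, $T'(0)=0$, and $T'$ is 1-Lipschitz. Since $\|z\|\le1-s+O(s^2)$, (5) shows that $z^+$ is defined and that

$$\|z^+-z\|=O(s),\qquad M(z^+-z)=-G(z)+O(\omega s^2).\tag{11}$$

*Step 1: a nonnegative function.* For a unit vector $\mu$, let

$$E_\mu(x)=\tfrac12\|x\|^2-\langle T(x)-a,\mu\rangle .$$

By Taylor's formula, $E_\mu\ge0$ on $\overline{B(0,1)}$. Its gradient $\nabla E_\mu(x)=x-\mu+G'(x)^*\mu$ is 2-Lipschitz. The point $x-\frac12\nabla E_\mu(x)=\frac12(x+T'(x)^*\mu)$ has norm at most $\|x\|$. Evaluating $E_\mu$ there gives the usual gradient bound for a nonnegative function:

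$$\|x-\mu+G'(x)^*\mu\|^2\le4E_\mu(x),\qquad\|x\|\le1.\tag{12}$$

We have $E_\nu(x^*)=\frac12\sigma^2+\langle a,\nu\rangle-\frac12\ge0$. Together with $\|a\|\le\frac12$, this yields

$$E_\nu(x^*)\le\tfrac12\sigma^2,\qquad0\le\tfrac12-\langle a,\nu\rangle\le\tfrac12\sigma^2,\qquad\|a-\tfrac12\nu\|\le\sigma.\tag{13}$$

The function $t\mapsto E_\nu(t\nu)$ is nondecreasing on $[0,1]$, because $\|T'(t\nu)\|\le t$. So $E_\nu\le\sigma^2/2$ at $\bar x=(1-s')\nu$ whenever $\sigma\le s'\le1$. By (12) and (13),

$$\langle G(\bar x),\nu\rangle\le-\tfrac12s'^2+\sigma^2,\qquad\|G'(\bar x)^*\nu-s'\nu\|\le2\sigma .$$

Taylor's formula at $\bar x$ now gives, for every $x\in\overline{B(0,1)}$ with coordinates $(s',w')$ and $\sigma\le s'\le1$,

$$\langle G(x),\nu\rangle\le-\tfrac12\big(s'^2-\|w'\|^2\big)+\sigma^2+2\sigma\|w'\|.\tag{14}$$

*Step 2: the $\nu$-components of $G(z)$ and $M$.* Take

$$\mu=\frac{\nu-2w}{\|\nu-2w\|}=(1-2\|w\|^2)\nu-2w+O(s^3).$$

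Then $\langle z,\mu\rangle=1-s+O(s^3)$ and $\langle G(z),\mu\rangle=\langle G(z),\nu\rangle+O(s^3)$. By (13), $\langle a,\mu\rangle=\frac12-\|w\|^2+O(\omega s^2)$. Hence

$$E_\mu(z)=\tfrac12\big(s^2-\|w\|^2\big)+\langle G(z),\nu\rangle+O(\omega s^2).$$

The left-hand side is nonnegative, and by (14) the right-hand side is at most $O(\omega s^2)$. Therefore $E_\mu(z)=O(\omega s^2)$ and

$$\langle G(z),\nu\rangle=-\tfrac12\big(s^2-\|w\|^2\big)+O(\omega s^2).\tag{15}$$

By (12), $M^*\mu=s\nu-w+O(\omega^{1/2}s)$. As $\mu-\nu=O(s)$, it follows that

$$\langle M\zeta,\nu\rangle=\langle\zeta,s\nu-w\rangle+O(\omega^{1/2}s^2)\quad\text{whenever }\zeta=O(s)\text{ and }M\zeta=O(s^2).\tag{16}$$

*Step 3: an equation for $z^+$.* By Lemma 1 there is an admissible pair $(v,s)$. From (10) and (14), $\langle G(v),\nu\rangle\le-\frac12s^2+O(\omega s^2)$. Since $\|G(v)\|\le\frac12s^2$, expanding $\|G(v)+\frac12s^2\nu\|^2$ gives

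$$G(v)=-\tfrac12s^2\nu+O(\omega^{1/2}s^2).\tag{17}$$

By (10), $v-z=w+O(\omega^{1/2}s)$. The Taylor remainder $Q=G(v)-G(z)-M(v-z)$ therefore satisfies

$$\|Q\|\le\tfrac12\|w\|^2+O(\omega^{1/2}s^2).$$

In particular $M(v-z)=O(s^2)$, so (15)–(17) give $\langle Q,\nu\rangle=\frac12\|w\|^2+O(\omega^{1/2}s^2)$. Expanding a square again, we obtain $Q=\frac12\|w\|^2\nu+O(\omega^{1/4}s^2)$.

Put $\zeta=z^+-v=O(s)$. By (11) and (17),

$$M\zeta=Q-G(v)+O(\omega s^2)=\tfrac12(1+\theta^2)s^2\nu+O(\omega^{1/4}s^2).\tag{18}$$

*Step 4: the new coordinates.* Write $s_+=\frac12(1-\tau)s$ and $w_+=\frac12s\eta$. Then $\tau$ and $\eta$ are $O(1)$, and

$$\zeta=\tfrac12s\big((1+\tau)\nu-\eta\big)+O(\omega^{1/2}s).$$

Substituting (18) in (16), we find

$$\langle w/s,\eta\rangle=\theta^2-\tau+O(\omega^{1/4}).\tag{19}$$

Since $\|I-M\|\le\|z\|$, we also have $\langle M\zeta,\zeta\rangle\ge(s-O(s^2))\|\zeta\|^2$. With (18), this gives

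$$\|\eta\|^2\le(1+\tau)(\theta^2-\tau)+O(\omega^{1/4}).\tag{20}$$

By (19), (20) and the Cauchy–Schwarz inequality,

$$(\theta^2-\tau)^2\le\theta^2(1+\tau)(\theta^2-\tau)+O(\omega^{1/4}),$$

that is, $(1+\theta^2)\,\tau(\tau-\theta^2)\le O(\omega^{1/4})$. Thus

$$-O(\omega^{1/8})\le\tau\le\theta^2+O(\omega^{1/8}),$$

which proves the bounds on $s_+$ when $\omega_0$ is small. Moreover,

$$\theta^2(1-\tau)^2-(1+\tau)(\theta^2-\tau)=\tau(1-3\theta^2)+\tau^2(1+\theta^2)\ge-O(\omega^{1/8}).$$

As $\theta_+=\|\eta\|/(1-\tau)$, inequality (20) yields $\theta_+^2\le\theta^2+O(\omega^{1/8})$.

Finally, for small $\omega_0$ we have $\theta_+\le0.26$. Then $z^+\in B(0,1)$ and $\|z^+-z\|^2\le(0.6^2+0.41^2)s^2$. By (5),

$$\|F(z^+)\|\le0.27s^2+O(\omega s^2)\le0.32s^2\le2s_+^2.\qquad∎$$

### 5.2. A number of predictor steps independent of $h$

**Theorem 4.** *There is an absolute constant $c_0>0$ with the following property. Let $X$ be a Hilbert space, and suppose that (C1)–(C4) hold and $\overline{B(x_0,1/(k\beta))}\subseteq\Omega$. If $\varepsilon_N\le c_0$, and in particular if $N\ge2/(c_0\beta)$, then method (1) is well defined and converges to $x^*$. The R-order is at least two if $\|x^*-x_0\|<1/(k\beta)$, which is always the case for $h<1/2$. Otherwise the convergence is at least R-linear.*

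**Proof.** We take $c_0=1/K$, where $K$ is a sufficiently large absolute constant, and put $m=\lceil\log_2(20K)\rceil$. The assertion about $N$ follows from (3).

If $U_N\le2\delta$, then $L_N\le1$ and Theorem 2 applies. Otherwise $\lambda U_N\le2/K$. We then replace $h$ by $1/2$, so that $\delta=0$ and $(x_N,U_N)$ is still admissible. Now $u_n=2^{-n}u_0$ and $q_n=1$ for all Newton pairs. If $\|F(z_0)\|\le2u_0^2$, the number $S$ of Lemma 4 is at most $\|z_0-v_0\|/u_0+2\lambda u_0$.

*A condition for quadratic convergence.* Suppose that an iterate $z$ and an admissible pair $(v,u)$ satisfy

$$u\le2K\sigma,\qquad\|F(z)\|\le2u^2,\qquad\frac{\|z-v\|}u+2\lambda u\le\frac1{2m+12}.\tag{21}$$

Put $\bar u=2^{-m}u\le\sigma/10$. By Lemmas 4 and 1, the iterate $\bar z$ obtained $m$ steps later satisfies $\|\bar z-x^*\|\le\frac{13}{12}\bar u$ and $\|F(\bar z)\|\le\frac98\bar u^2$. Hence $\|\bar z\|\le1-8\bar u$, and Lemma 2 applies at $\bar z$ with the parameters $8\bar u$ and $\frac98\bar u^2$. So (21) implies convergence with R-order at least two.

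*The first steps.* Let $(v_n,u_n)$ be the Newton pairs of $(x_N,U_N)$. Let $n_1$ be the first index with $u:=u_{n_1}\le1/K$, so that $n_1\le m$. Here $S\le4/K\le1/(4m+12)$, and Lemma 4 gives

$$\|z_{n_1}-v_{n_1}\|\le\frac{8u}K,\qquad\|F(z_{n_1})\|\le\frac98u^2 .$$

If $u\le2K\sigma$, then (21) holds and the proof is complete. Otherwise, (10) shows that the coordinates of $z_{n_1}$ satisfy

$$0.9u\le s_{n_1}\le1.1u,\qquad s_{n_1}>K\sigma,\qquad\theta_{n_1}=O(K^{-1/2}),\qquad\|F(z_{n_1})\|\le2s_{n_1}^2 .$$

*The steps inside the cone.* We apply Lemma 5 for as long as $s_n>K\sigma$. During these steps, $s_n+\lambda s_n$ decreases geometrically from a value $O(1/K)$, while $\sigma/s_n$ is zero or increases geometrically and stays below $1/K$. Hence $\sum\omega_n^{1/8}=O(K^{-1/8})$, whatever the number of steps. By induction, $\theta_n^2=O(K^{-1/8})$, so the hypotheses of Lemma 5 persist when $K$ is large.

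If $\sigma=0$, this continues indefinitely. Then $x^*=\nu$ and $\|z_n-x^*\|\le2s_n\le2(0.6)^{n-n_1}s_{n_1}$.

If $\sigma>0$, there is a first $n$ with $s_n\le K\sigma$, and $s_n>0.4K\sigma$. Choose an admissible pair $(v,s_n)$. By (10),

$$\frac{\|z_n-v\|}{s_n}+2\lambda s_n\le\theta_n+3\sqrt{\sigma/s_n}+2\lambda s_n=O(K^{-1/16}).$$

Since $m=O(\log K)$, condition (21) holds when $K$ is large. ∎

We have not computed $c_0$, and the value given by this proof is very small. The form of the condition is nevertheless optimal, since by Theorem 3 the method can break down on the real line when $\varepsilon_N\ge4$. For $h=1/2$, (3) shows that this happens for every $N\le\frac1{4\beta}-1$. So the order $1/\beta$ in Theorem 4 cannot be lowered as $\beta\to0$.

## 6. Application

Lemmas 2 and 3 give a test that needs only $h$ and $\beta$. Start from $u_0=U_N$, $g_0=0$ and $r_0=\varphi(U_N)$, and iterate the bounds of Lemma 3. If the hypotheses of that lemma hold until Lemma 2 applies with $u=u_n-g_n$ and $r=r_n$, then method (1) converges.

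We apply the test to the example in [1, Section 5]. This is the eight-point Gauss–Legendre discretization of

$$x(s)=1+\int_0^1\mathcal G(s,t)\,x(t)^2\,dt,\qquad\mathcal G(s,t)=\min\{s,t\}-st,$$

on $\Omega=\mathbb R^8$ with the max-norm and the starting point $(1.7,\dots,1.7)^T$. The constants reported there are $\beta=1.6549\ldots$ and $h=0.4543\ldots$. The criterion for Steffensen's method in [1] fails at this point, and one predictor step is taken.

We take $N=0$ and use the upper bounds $h=0.455$ and $\lambda\le0.605$, so that $\delta=0.3$. Table 1 shows the result.

**Table 1.** Bounds given by Lemma 3, with $g_n$ and $r_n$ rounded upwards at each step.

| $n$ | $u_n$ | $d_n$ | $g_n$ | $r_n$ |
|---|---|---|---|---|
| 0 | 1 | 0.455 | 0 | 0.455 |
| 1 | 0.545 | 0.1899… | 0.084 | 0.229 |
| 2 | 0.3550… | 0.0507… | 0.105 | 0.101 |
| 3 | 0.3042… | 0.0042… | 0.074 | 0.034 |
| 4 | 0.3000… | | 0.018 | 0.006 |

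In every row $g_n+\lambda r_n<u_n$, and Lemma 2 applies at $z_4$ with $u=0.28$ and $r=0.006$. Thus the constants of [1] already guarantee that Steffensen's method converges from this starting point with R-order at least two, without any predictor step.
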